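# Summarizing Discussions of Bounded Pathwidth Without Enumerating Their Viewpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online discussion can be summarized by a few preferred extensions of an argumentation framework, chosen to represent the participants' approvals. Existing methods enumerate all extensions, of which there may be exponentially many. We ask how large a summary must be if it is to be found efficiently. For frameworks of bounded pathwidth, arbitrary ballots and fixed $\varepsilon>0$, we find $2^{O(k)}$ viewpoints in expected polynomial time. Up to an additive $\varepsilon$, they match the average representation of the best $k$ viewpoints and give justified representation to groups of a $1/k$ share of the voters. Their number depends neither on the number of arguments nor on the number of voters. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the exponential dependence on $k$ is necessary, already for independent binary issues. Assuming also the Unique Games Conjecture, pathwidth cannot be replaced by treewidth: at treewidth two, no constant number of viewpoints lets an efficient algorithm match the best two.

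## 1 Introduction

Platforms for online deliberation collect far more comments and votes than anyone can read. Their value for public decisions therefore depends on how they condense this material. Bernreiter, Maly, Nardi and Woltran [4] proposed to report a small set of *viewpoints*. They model the conflicts between comments as an abstract argumentation framework (AF) [11] and let a viewpoint be a preferred extension, so that each reported position is consistent and can be defended. A voter is represented to the extent that one of the viewpoints contains the arguments she approves.

The obstacle to using this proposal at scale is computational. All algorithms in [4], including the greedy ones, begin by listing the preferred extensions. Forty independent yes/no questions already give more than $10^{12}$ of them. The usual remedy in argumentation is to exploit the graph structure of the AF. This makes it easy to find a best viewpoint for a *given* group of voters, but it does not tell us which voters belong together. Finding the groups is difficult because ballots are sparse: two voters from the same camp may have no approved argument in common.

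In this paper, we allow the algorithm to report more viewpoints than the benchmark it is compared with. Suppose that $k$ viewpoints describe a discussion well. Can we efficiently find an almost equally good summary whose size depends only on $k$?

We obtain three results.

- **Bounded pathwidth.** For fixed pathwidth and $\varepsilon>0$, we compute $2^{O(k)}$ viewpoints in expected polynomial time, such that no $1/k$ share of the voters can all gain more than $\varepsilon$ from a common alternative viewpoint (Theorem 5). This gives justified representation and the Utilitarian optimum for size $k$, both up to an additive $\varepsilon$. With an extra factor logarithmic in the number of voters, one outcome comes within $\varepsilon$ of the size-$k$ optimum of *all* OWA rules of [4] at once (Corollary 6).
- **Binary issues.** Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, exponentially many viewpoints are necessary already for disjoint pairs of mutually attacking arguments (Corollary 8). On these AFs, the best ratio achievable efficiently with $K$ viewpoints, against the Utilitarian optimum with $k$, is $\frac12+\Theta(\min\{1,\sqrt{(\log K)/k}\})$ for all fixed $k,K\ge2$ (Theorem 7 and Proposition 9).
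- **Bounded treewidth.** Under the Unique Games Conjecture, it is NP-hard on AFs of treewidth two to beat the ratio $\frac12$ against the best two viewpoints by any constant, whatever constant number of viewpoints is allowed (Theorem 10). A single viewpoint achieves the ratio $\frac12$.

### Related Work

Bernreiter et al. [4] show that their rules are NP-hard, and give algorithms that are exponential in the number of arguments. Standard reasoning in AFs is tractable for bounded treewidth [12, 13]. Our results show that summarization behaves differently.

Justified representation is due to Aziz et al. [2]. Our fairness notion is an additive version of proportionally fair clustering [8], and is closely related to approximate committee stability [21]. Our difficulty is that the candidates are given only implicitly. Halpern et al. [20] select individual comments from incomplete votes, and Fish et al. [17] handle a huge candidate space by assuming an oracle that proposes statements. Grossi [18] lists fair clustering from partial votes among the computational challenges of deliberation.

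The Utilitarian rule is a segmentation problem in the sense of Kleinberg, Papadimitriou and Raghavan. For binary issues and *complete* ballots it is hypercube segmentation, which is NP-hard [15] but has an approximation scheme for fixed $k$ [1]. For $k$-means, such a scheme is known when each point has a bounded number of missing entries [14]. We allow any number of missing entries and impose hard consistency constraints on the centers.

On the technical side, our Gaussian rounding descends from algorithms for coloring and constraint satisfaction [7, 22]. The main work is to make it respect defense, which can link arguments that are far apart. For this we combine Simon's factorization forests [33] with Baker's shifting [3], in a way inspired by property testing for branching programs [30]. Our reductions follow the long-code method [25]. The first borrows from [10] the idea of making the two preimages of a label independent; see [6] for related hardness of constraint satisfaction. The gadget in the second is modeled on formulas that Fischer, Goldhirsh and Lachish [16] showed to be hard to test.

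## 2 Preliminaries

### Argumentation

An AF is a pair $F=(\mathit{Arg},\mathit{Att})$ with $\mathit{Att}\subseteq\mathit{Arg}\times\mathit{Arg}$ and $m=|\mathit{Arg}|$ finite. A set $S$ is *admissible*, written $S\in\mathit{adm}(F)$, if it attacks none of its members and attacks each of their attackers. The subset-maximal admissible sets are the *preferred extensions*, or *viewpoints*. The pathwidth and treewidth of $F$ are those of its underlying undirected graph.

**Definition 1** ([4]). An *approval-based social AF* (ABSAF) consists of an AF, voters $N=\{1,\dots,n\}$, and nonempty ballots $A(i)\subseteq\mathit{Arg}$. An *outcome* $\Omega$ is a nonempty set of viewpoints. For $\pi\subseteq\mathit{Arg}$ let
$$\mathit{rep}_i(\pi)=\frac{|\pi\cap A(i)|}{|A(i)|},\qquad \mathit{rep}_i(\Omega)=\max_{\pi\in\Omega}\mathit{rep}_i(\pi).$$
Voter $i$ is *$\alpha$-represented* if this value is at least $\alpha$.

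We write $\mathit{util}(\Omega)=\frac1n\sum_i\mathit{rep}_i(\Omega)$ and $\mathrm{OPT}_k=\max_{|\Omega|\le k}\mathit{util}(\Omega)$. For weights $\omega_1\ge\dots\ge\omega_n\ge0$ with sum $1$, let $\mathrm{OWA}_\omega(\Omega)=\sum_j\omega_js_j$, where $s_1\le\dots\le s_n$ are the sorted values $\mathit{rep}_i(\Omega)$. This covers the Utilitarian, Egalitarian and Harmonic scores.

**Example 1.** An AF is *binary* if it consists of disjoint pairs of mutually attacking arguments. It has pathwidth one and $2^{m/2}$ viewpoints. The Canadian election reform AF of [4] also has pathwidth one. The pathwidth is at most $w$ if attacks only join comments posted at most $w$ positions apart. The same holds for reply trees of depth $w$ in which attacks only join a comment and one of its ancestors.

### Complexity Theory

A *game* is a bipartite multigraph $(U,V,E)$ with a map $\psi_e$ from the labels of $v$ to the labels of $u$ for each edge $e=(u,v)$. Its *value* is the largest fraction of edges on which a labeling $\sigma$ satisfies $\psi_e(\sigma(v))=\sigma(u)$. In a *2-to-1 game*, each $\psi_e:[2R]\to[R]$ is two-to-one. In a *unique game*, each $\psi_e:[R]\to[R]$ is a bijection.

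For every $\eta_0>0$ there is an $R$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta_0$ from those of value at most $\eta_0$ [9, 26]; see [23] for the unweighted form. The Unique Games Conjecture [24] is the same statement for unique games. A recent preprint [32] announces a proof. We keep it as an explicit hypothesis and use it only in Section 7.

### Analytic Tools

**Fact A** (Dudley; see [34, Theorems 8.1.3 and 8.3.18]). There is a constant $C_0$ with the following property. Let $(W_o)_{o\in O}$ be finitely many independent centered Gaussians of total variance at most $2$. If $\mathcal E\subseteq2^O$ has VC dimension at most $d\ge1$, then $\mathbb E\max_{E\in\mathcal E}|\sum_{o\in E}W_o|\le C_0\sqrt d$.

For a function $h$ on a finite product probability space, $h=\sum_Sh^S$ denotes its orthogonal (Efron–Stein) decomposition. Put $h^{\le D}=\sum_{|S|\le D}h^S$ and $\mathrm{Inf}_r(h)=\sum_{S\ni r}\|h^S\|_2^2$. On $\{\pm1\}^R$, put $T_\rho h=\sum_S\rho^{|S|}h^S$.

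**Fact B** (Hypercontractivity [31, Chapters 9 and 11]). On $\{\pm1\}^R$ we have $\|T_\rho h\|_{1+\rho^{-2}}\le\|h\|_2$ for $0<\rho\le1$. A polynomial $Q$ of degree $j$ in independent standard Gaussians satisfies $\|Q\|_p\le(p-1)^{j/2}\|Q\|_2$ for $p\ge2$.

To form the *Gaussian version* of $h$, expand $h$ in a product of orthonormal bases that contain the constant $1$. Then replace the nonconstant basis functions by independent standard Gaussians.

**Fact C** (Invariance [29, Theorem 3.18], with smoothing of the test function). For each finite probability space $\Gamma$, degree $D$ and $\eta>0$, there is $\tau>0$ such that the following holds for all $R$. If $h=h^{\le D}$ on $\Gamma^R$ has variance at most $1$ and all influences at most $\tau$, then its Gaussian version $Q$ satisfies $|\mathbb E\Psi(h)-\mathbb E\Psi(Q)|\le\eta$ for every $1$-Lipschitz $\Psi$.

## 3 Proportional Outcomes

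We derive all our guarantees from one property.

**Definition 2.** An outcome $\Omega$ is *$(k,\varepsilon)$-proportional* if, for every viewpoint $\pi$, fewer than $n/k$ voters satisfy $\mathit{rep}_i(\pi)>\mathit{rep}_i(\Omega)+\varepsilon$.

Here $k$ determines which groups are protected, and $\Omega$ may be larger than $k$. The property is preserved when viewpoints are added.

**Observation 1.**

1. If $\Omega$ is $(k,\varepsilon)$-proportional and one viewpoint $\alpha$-represents a group of at least $n/k$ voters, then $\Omega$ $(\alpha-\varepsilon)$-represents a member of the group.
2. If $\Omega$ is $(\lceil k/\varepsilon\rceil,\varepsilon)$-proportional and $|\Omega^*|\le k$, then at most $\varepsilon n$ voters satisfy $\mathit{rep}_i(\Omega^*)>\mathit{rep}_i(\Omega)+\varepsilon$. In particular, $\mathit{util}(\Omega)\ge\mathrm{OPT}_k-2\varepsilon$.

For $\alpha=1$, the first part is the justified representation condition of [4] with slack $\varepsilon$. The second part is a union bound over the members of $\Omega^*$.

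Small proportional outcomes always exist. Adding a violating viewpoint raises $\sum_i\mathit{rep}_i(\Omega)$ by more than $\varepsilon n/k$, so $1+k/\varepsilon$ viewpoints suffice. The exponential bounds below are thus entirely due to computation.

## 4 Choice Trees

Our algorithm must turn noisy estimates into an admissible set. The danger is that one wrong decision removes a defender and thereby many other arguments. We therefore describe admissible sets in a form where each argument depends on only a few simple choices.

**Definition 3.** A *choice tree* is a rooted tree whose leaves are distinct arguments, with the following data.

- Each node $z$ has a nonempty finite set $I_z$ of *interfaces*. The root has exactly one. Some interfaces of the leaves are marked *accepting*.
- Each inner node $z$ has a nonempty finite set $O_{z,s}$ of *options* for each $s\in I_z$. These sets are regarded as disjoint, and $O_z=\bigcup_sO_{z,s}$.
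- An option $o\in O_z$ assigns an interface $o(c)\in I_c$ to every child $c$ of $z$.

A *selection* proceeds from the root downwards and picks, at each inner node, an option for the interface that the node received. Its *yield* is the set of leaves that receive an accepting interface.

For a child $c$ of $z$, let $E_{s,c,s'}=\{o\in O_{z,s}:o(c)=s'\}$. Let $\mathcal E_z$ be the family of these sets over all $s,c,s'$. The tree has *complexity at most $d$* if its height, all $|I_z|$, and the VC dimensions of all $\mathcal E_z$ are at most $d$. The numbers of children and options need not be bounded.

**Example 2.** In the AF $a_1\to a_2\to\dots\to a_m$, the admissible sets are the initial segments of $a_1,a_3,a_5,\dots$. Take a root with all arguments as children and one option per segment. Each argument only asks on which side of a threshold the option lies, so the complexity is at most $2$.

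**Theorem 2.** For all $w$ and $\delta>0$ there are constants $L,d$ with the following property. Given an AF $F$ of pathwidth at most $w$, we can compute in polynomial time choice trees $T_1,\dots,T_L$ of complexity at most $d$ such that

1. the yields of $T_\theta$ are exactly the sets $S\cap\mathrm{leaves}(T_\theta)$ with $S\in\mathit{adm}(F)$;
2. every argument is a leaf of at least $(1-\delta)L$ of the trees.

*Proof.* **Runs.** We can compute an order $a_1,\dots,a_m$ in which every prefix contains at most $w$ arguments with a neighbor outside the prefix [5, 27]. Let $B_t$ consist of $a_t$ and those earlier arguments that have a neighbor after $a_t$, and let $B_0=\emptyset$. For $S\subseteq\mathit{Arg}$ put $S_t=S\cap\{a_1,\dots,a_t\}$. The *state* at time $t$ records three bits for each $b\in B_t$: whether $b\in S$, whether $S_t$ attacks $b$, and whether $b$ attacks $S_t$. We encode states in a fixed set $Q$ of size $q=8^{w+1}$.

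All earlier neighbors of $a_t$ lie in $B_{t-1}$. So the previous state and the decision on $a_t$ determine the new bits for all of $B_{t-1}\cup\{a_t\}\supseteq B_t$. The bits of $b$ become final when $b$ and all its neighbors have been read. We forbid that transition if $b$ is in $S$ and attacked, or if $b$ attacks $S$ and is not attacked.

This defines relations $R_1,\dots,R_m\subseteq Q\times Q$, where $R_1$ starts only from the initial state. The admissible sets correspond to the *runs*, that is, the sequences $s_0,\dots,s_m$ with $(s_{t-1},s_t)\in R_t$ for all $t$.

**Factorization.** The relations on $Q$ form a semigroup of size $2^{q^2}$ under composition. Simon's theorem [33] gives an ordered tree of height at most $H=9\cdot2^{q^2}$, with leaves $a_1,\dots,a_m$, that has the following property. Label each node $z$ by the composition $R_z$ of the relations at its leaves. Then every inner node has either two children, or at least three children that all carry the same label $e$ with $e\circ e=e$. Such a tree of minimum height can be found by dynamic programming over intervals.

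Let $L=\max\{2,\lceil H/\delta\rceil\}$ and fix $\theta\in[L]$. We turn this tree into $T_\theta$. Each node $z$ gets $I_z=R_z$, which is nonempty because $\emptyset$ is admissible. An interface $(s,s')$ of the leaf $a_t$ is accepting if $s'$ records $a_t\in S$. On top we add a new root with one option for each interface of the old root. Now consider an original inner node $z$ with children $c_1,\dots,c_\ell$.

**Short nodes.** If $\ell\le L$, the options for $(s,s')$ are the sequences $s=s_0,\dots,s_\ell=s'$ with $(s_{j-1},s_j)\in R_{c_j}$. Child $c_j$ receives $(s_{j-1},s_j)$.

**Long nodes.** If $\ell>L$, all children carry the same relation $e$, which is transitive. Call two states equivalent if they are equal or related by $e$ in both directions. An option for $(s,s')$ is a sequence of sets $C_0,\dots,C_\ell$ such that

- $C_0=\{s\}$ and $C_\ell=\{s'\}$;
- $C_1,\dots,C_{\ell-1}$ are equivalence classes;
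- $C_{j-1}\times C_j\subseteq e$ for all $j$.

Delete the children $c_j$ with $j\equiv\theta\pmod L$, together with their subtrees. Group each maximal block $c_{j+1},\dots,c_{j'}$ of remaining children under a new child of $z$, called a *window*. The option $(C_0,\dots,C_\ell)$ gives this window the interface $(C_j,C_{j'})$, and the window's interfaces are the pairs that arise in this way. Its options for $(C,C')$ are the sequences $s_j,\dots,s_{j'}$ with $s_j\in C$, $s_{j'}\in C'$ and consecutive pairs in $e$. At least one such sequence exists. The window passes the consecutive pairs to its children.

**Yields.** A run induces a selection. At short nodes and windows, use the run's states at the boundaries between children. At long nodes, use the classes of the inner boundary states. This is an option, since by transitivity $(s,s')\in e$ implies that the product of their classes lies in $e$.

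Conversely, consider a selection in which an original node $z$ receives $(s,s')$. We claim that some partial run from $s$ to $s'$, over the interval of $z$, agrees with all leaf interfaces below $z$. This is clear for leaves and follows by induction for short nodes.

At a long node, each inner boundary belongs to exactly one window, because $L\ge2$. Use the state chosen by that window, and use $s$ and $s'$ at the two ends. The two boundaries of a deleted child $c_j$ are ends of windows or ends of $z$. Their states therefore form a pair in $C_{j-1}\times C_j\subseteq e=R_{c_j}$, so some partial run fills the gap. The other children are covered by induction. This proves the first statement.

An argument has at most $H$ ancestors in the original tree, and each causes its deletion for at most one $\theta$. This proves the second statement.

**Size and complexity.** The height is at most $2H+1$, and each node has at most $4^q$ interfaces. All nodes except the long ones have boundedly many options, and hence bounded VC dimension.

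At a long node, the sequence $C_1,\dots,C_{\ell-1}$ never returns to a class that it has left. Otherwise, transitivity would make two different classes equivalent. So each option changes its value at most $q+1$ times, and all options can be listed in time $\ell^{O(q)}$.

Given $D$ options, split $\{0,\dots,\ell\}$ into at most $D(q+1)+1$ intervals on which all of them are constant. Which of these options lie in a set of $\mathcal E_z$ depends only on the two interfaces and on the intervals containing the two ends of the window. This leaves at most $q^24^q(D(q+1)+1)^2$ possibilities. That number is below $2^D$ once $D$ exceeds a constant depending on $q$. ∎

The runs also let us find a maximum-weight admissible superset of a given set by a longest-path computation. We can thus extend any yield to a viewpoint, and find a best viewpoint for any voter, in polynomial time.

## 5 Computing Proportional Outcomes

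Fix a choice tree of complexity at most $d$. For a real vector $x$ indexed by options, write $x(E)=\sum_{o\in E}x(o)$ and $\|x\|_z=\max_{E\in\mathcal E_z}|x(E)|$.

**Definition 4.** Let $x\ge0$ and $\mu\ge0$. Give the root's interface the mass $\mu$, and give the interface $s'$ of any other node $c$ the mass $\sum_sx(E_{s,c,s'})$. Denote these masses by $p(\cdot,\cdot)$. We call $x$ a *flow of mass $\mu$* if $x(O_{z,s})=p(z,s)$ for all inner nodes $z$ and all $s\in I_z$.

Let $x[a]$ be the total mass of the accepting interfaces of $a$, or $0$ if $a$ is not a leaf. Put $\mathit{rep}_i(x)=\sum_{a\in A(i)}x[a]/|A(i)|$. The indicator vector of a selection is a flow of mass $1$.

We first show that an error in a flow affects only the arguments below it.

**Lemma 3.** Given any real vector $\xi$ indexed by options, we can sample a yield $Y(\xi)$ in polynomial time such that, for every flow $x$ of mass $1$ and every leaf $a$,
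$$\Pr[a\in Y(\xi)]\ \ge\ x[a]-4d^2\sum_{z\text{ above }a}\|\xi-x\|_z .$$

*Proof.* For each inner node $z$, use linear programming to find $\hat x\ge0$ on $O_z$ that minimizes $\|\hat x-\xi\|_z$. Then $\Delta_z:=\|\hat x-x\|_z\le2\|\xi-x\|_z$. Build a selection from the root downwards. If $z$ receives $s$, choose $o\in O_{z,s}$ with probability proportional to $\hat x(o)$, or uniformly if these values are all zero.

Let $c$ be a child of $z$. Let $P(s,s')$ be the probability that this choice passes $s'$ to $c$ when $z$ receives $s$. In all cases, $\hat x(O_{z,s})P(s,s')=\hat x(E_{s,c,s'})$. As $s'$ varies, the at most $d$ sets $E_{s,c,s'}$ partition $O_{z,s}$. Hence $|p(z,s)-\hat x(O_{z,s})|\le d\Delta_z$, and
$$\sum_{s'}\big|p(z,s)P(s,s')-x(E_{s,c,s'})\big|\le2d\Delta_z .$$
Let $\hat p(z,\cdot)$ be the distribution of the interface received by $z$. Sum the last inequality over $s$, and use that a stochastic matrix does not increase $\ell_1$ distance. This gives
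$$\|\hat p(c,\cdot)-p(c,\cdot)\|_1\le\|\hat p(z,\cdot)-p(z,\cdot)\|_1+2d^2\Delta_z .$$
The distance at the root is zero, so the claim follows by summing along the path to $a$. ∎

The next lemma gives one distribution over yields that serves many different flows, each with a probability independent of the size of the tree.

**Lemma 4.** Let $\delta>0$ and $\lambda=5C_0d^{7/2}/\delta$. Let $(y_o)$ be vectors such that, at each inner node $z$, the $y_o$ with $o\in O_z$ are pairwise orthogonal and $\sum_{o\in O_z}\|y_o\|^2\le2$. Draw a standard Gaussian vector $g$, put $\xi(o)=\langle g,y_o\rangle/\lambda$, and let $Y=Y(\xi)$. If $u$ is a vector for which $x(o)=\langle u,y_o\rangle$ is a flow of mass $1$, then every voter $i$ satisfies
$$\Pr[\mathit{rep}_i(Y)\ge\mathit{rep}_i(x)-2\delta]\ \ge\ \delta^2\exp(-\lambda^2\|u\|^2).$$

*Proof.* Suppose first that we instead draw $g=\lambda u+g'$ with $g'$ standard Gaussian. Then $\xi(o)-x(o)=\langle g',y_o\rangle/\lambda$. By orthogonality, these errors are independent within each $O_z$. Fact A gives $\mathbb E\|\xi-x\|_z\le C_0\sqrt d/\lambda$.

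A leaf has at most $d$ ancestors, so Lemma 3 gives $\mathbb E\,\mathit{rep}_i(Y)\ge\mathit{rep}_i(x)-\delta$. Since $\mathit{rep}_i(Y)\in[0,1]$, the event $B$ in the statement has probability at least $\delta$ in this shifted experiment.

The density of the shifted Gaussian with respect to the standard one has second moment $\exp(\lambda^2\|u\|^2)$. By Cauchy–Schwarz, $\delta^2\le\Pr[B]\exp(\lambda^2\|u\|^2)$ in the original experiment. ∎

We can now prove our main result.

**Theorem 5.** For all $w$ and $\varepsilon\in(0,1)$ there are a constant $c$ and a randomized algorithm with the following property. Given $k\ge1$ and an ABSAF whose AF has pathwidth at most $w$, it returns a $(k,\varepsilon)$-proportional outcome of size at most $2^{ck}$. The output is always correct, and the expected running time is polynomial in $n$ and $m$.

*Proof.* We may assume that $\varepsilon$ is rational. Let $\delta=\varepsilon/4$, take $T_1,\dots,T_L$ from Theorem 2, and put $\gamma=1/(4kL)$. By averaging, each voter $i$ has a tree whose leaves include at least $(1-\delta)|A(i)|$ of her approved arguments. Assign her to such a tree, and let $N_\theta$ be the set of voters assigned to $T_\theta$.

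Start with $\Omega$ consisting of any one viewpoint. In each round, set $\alpha_i=\mathit{rep}_i(\Omega)+3\delta$. For each $\theta$, consider the following semidefinite program. It has a vector $y_o$ for each option of $T_\theta$, and a vector $u_i$ and a number $\mu_i$ for each $i\in N_\theta$.

$$
\begin{aligned}
\text{maximize}\quad&\sum_{i\in N_\theta}\mu_i\\
\text{subject to}\quad&x_i(o):=\langle u_i,y_o\rangle\text{ is a flow of mass }\mu_i,\\
&\mathit{rep}_i(x_i)\ge\alpha_i\mu_i,\qquad \|u_i\|^2\le\mu_i\le1,\\
&\langle y_o,y_{o'}\rangle=0\quad\text{for all }z\text{ and distinct }o,o'\in O_z,\\
&\sum_{o\in O_z}\|y_o\|^2\le1\quad\text{for all }z.
\end{aligned}
$$

The zero solution is feasible. Apart from positive semidefiniteness, all constraints are linear in the Gram matrix and the $\mu_i$. For any $\zeta>0$, the ellipsoid method [19] finds a point that meets the linear constraints exactly, has value at least the optimum minus $\zeta$, and has no eigenvalue below $-\zeta$. Its running time is polynomial in the input and $\log(1/\zeta)$.

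Adding $\zeta$ times the identity changes only the squared norms. We thus obtain a solution of value at least the optimum minus $\gamma$, in which only the norm bounds are relaxed, to $\|u_i\|^2\le\mu_i+\gamma$ and $\sum_{o\in O_z}\|y_o\|^2\le2$.

**Stopping.** We stop if all $L$ computed values are below $2\gamma n$. Then every optimum is below $4\gamma n=n/(kL)$.

Suppose that a viewpoint $\pi$ nevertheless improves at least $n/k$ voters by more than $\varepsilon$. Some $N_\theta$ contains at least $n/(kL)$ of them. The set $\pi\cap\mathrm{leaves}(T_\theta)$ is the yield of a selection, and it $\alpha_i$-represents each such voter $i$. Fix a unit vector $v$. Set $y_o=v$ for the options of the selection, set $u_i=v$ and $\mu_i=1$ for these voters, and set everything else to zero. This is a feasible solution of value at least $n/(kL)$, a contradiction. Hence $\Omega$ is $(k,\varepsilon)$-proportional.

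**Progress.** Otherwise, take a computed solution of value at least $2\gamma n$. The set $G=\{i\in N_\theta:\mu_i\ge\gamma\}$ has at least $\gamma n$ members. For $i\in G$, the vector $u_i/\mu_i$ has squared norm at most $2/\gamma$. It defines a flow of mass $1$ that gives $i$ representation at least $\alpha_i$.

Draw $J=\lceil2\delta^{-2}\exp(2\lambda^2/\gamma)\rceil$ independent yields as in Lemma 4. (The bound of Lemma 3 is Lipschitz in $\xi$, so finite precision suffices here.) With probability greater than $3/4$, a given $i\in G$ gets a yield $Y$ with
$$\mathit{rep}_i(Y)\ge\alpha_i-2\delta=\mathit{rep}_i(\Omega)+\delta .$$
By Markov's inequality, this happens for at least half of $G$ with probability at least $1/2$. Redraw the batch until it does. Then extend the $J$ yields to viewpoints and add them to $\Omega$.

**Size and time.** Each round raises $\sum_i\mathit{rep}_i(\Omega)$ by at least $\gamma\delta n/2$. So there are at most $2/(\gamma\delta)$ such rounds, and $|\Omega|\le1+2J/(\gamma\delta)$. Since $L$, $\delta$ and $\lambda$ depend only on $w$ and $\varepsilon$, this is at most $2^{ck}$ for some $c=c(w,\varepsilon)$.

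The expected running time is polynomial in $n$, $m$ and $2^{ck}$. If $2^{ck}\ge n$, we instead return a best viewpoint for each voter. So the time is polynomial in $n$ and $m$ in all cases. ∎

Bernreiter et al. [4] show that no OWA rule guarantees justified representation. With additional viewpoints and an additive loss, one outcome meets both kinds of requirement.

**Corollary 6.** Fix $w$ and $\varepsilon>0$. For AFs of pathwidth at most $w$, we can compute in expected polynomial time

1. a $(k,\varepsilon)$-proportional outcome $\Omega$ of size $2^{O(k)}$ with $\mathit{util}(\Omega)\ge\mathrm{OPT}_k-\varepsilon$;
2. a $(k,\varepsilon)$-proportional outcome $\Omega$ of size $2^{O(k)}\log(2n)$ with $\mathrm{OWA}_\omega(\Omega)\ge\mathrm{OWA}_\omega(\Omega^*)-\varepsilon$ for all weights $\omega$ and all outcomes $\Omega^*$ of size at most $k$.

*Proof.* The first part follows from Theorem 5 and Observation 1.

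For the second, choose $\delta\le\min\{\varepsilon/5,1/2\}$ with $1/\delta$ an integer. For each $\alpha\in\{\delta,2\delta,\dots,1\}$, start with $M_0=N$ and perform $r=\lceil\log_2n\rceil+1$ steps. In step $t$, compute a $(k/\delta,\delta)$-proportional outcome $\Omega_t$ for the voters $M_t$, and let $M_{t+1}=\{i\in M_t:\mathit{rep}_i(\Omega_t)<\alpha-\delta\}$. Steps with no voters left are skipped. Let $\Omega$ be the union of all these outcomes. It is $(k,\varepsilon)$-proportional because of the steps with $t=0$.

Fix $\Omega^*$. Let $b(\beta)$ and $b^*(\beta)$ count the voters with representation below $\beta$ under $\Omega$ and $\Omega^*$, respectively. Observation 1 gives $|M_{t+1}|\le b^*(\alpha)+\delta|M_t|$, so $|M_r|\le b^*(\alpha)/(1-\delta)+\delta$. Since both counts are integers,
$$b(\alpha-\delta)\le|M_r|\le(1+3\delta)b^*(\alpha).$$
For $\beta\in[0,1-2\delta]$, choosing $\alpha\in[\beta+\delta,\beta+2\delta]$ gives $b(\beta)\le(1+3\delta)b^*(\beta+2\delta)$.

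Let $W(j)=\omega_1+\dots+\omega_j$, interpolated linearly and equal to $1$ beyond $n$. This function is nondecreasing and concave, with $W(0)=0$. Therefore
$$1-\mathrm{OWA}_\omega(\Omega)=\int_0^1W(b(\beta))\,d\beta\le2\delta+(1+3\delta)\big(1-\mathrm{OWA}_\omega(\Omega^*)\big),$$
and the loss is at most $5\delta\le\varepsilon$. ∎

## 6 Binary Issues

We now show that the size bound of Theorem 5 is optimal up to the constant in the exponent.

Both of our reductions describe a *random voter*, whose distribution has polynomial support and efficiently computable probabilities. Rounding these probabilities gives polynomially many ordinary voters, with arbitrarily small constant error in total variation. A *random vertex* $u\in U$ of a game means the endpoint of a uniformly random edge.

**Theorem 7.** There is a constant $C$ such that, for all fixed $k,K\ge2$ and $\eta>0$, there is a polynomial-time reduction from SAT to ABSAFs with binary AFs and ballots of size $k$ that has the following properties.

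- If the formula is satisfiable, some outcome of size at most $k$ $1$-represents at least $(1-\eta)n$ voters.
- If it is unsatisfiable, then $\mathrm{OPT}_K\le\frac12+C\sqrt{(\ln K)/k}$.

*Proof.* The second property is trivial when its bound is at least $1$. Taking $C$ large, we may thus assume that $k/\ln K$ exceeds any given absolute constant. Let $\kappa$ be the largest odd integer with $\kappa\le k/2$, and put $\rho=\sqrt{8/\kappa}$ and $p=\max\{2,\ln K\}$. We may assume $\rho\sqrt p\le1/2$.

**A local distribution.** Let $\Sigma=\{y\in\{\pm1\}^\kappa:\prod_jy_j=1\}$, and call the elements of $\Gamma=[\kappa]\times\{\pm1\}$ *colors*. For a sign $b$, define a distribution $\mathcal D_b$ as follows. Draw $y,y'\in\Sigma$ independently and uniformly. The set $Z=\{j:y_j=y'_j\}$ is a uniformly random set of odd size, independent of $y$. Draw $j\in Z$ uniformly, and output $y$, $y'$ and the color $(j,s)=(j,by_j)$. The color is uniform on $\Gamma$, and we always have $sy_j=sy'_j=b$.

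A mean-zero function of the color has the form $\phi(j,s)=\alpha_j+s\beta_j$ with $\sum_j\alpha_j=0$. It satisfies
$$\mathbb E[\phi\mid y,y']=\frac1{|Z|}\sum_{j\in Z}(\alpha_j+by_j\beta_j).$$
The coordinates of $y$ are unbiased and pairwise independent. Given its size, $Z$ is a sample without replacement. So, given $|Z|$, the right side has second moment at most $\mathbb E[\phi^2]/|Z|$. Moreover, for a binomial variable $B$ with parameters $\kappa$ and $1/2$,
$$\mathbb E\frac1{|Z|}\le4\,\mathbb E\frac1{1+B}\le\frac8{\kappa+1}\le\rho^2 .$$
Thus conditional expectation from the color to $(y,y')$ has norm at most $\rho$ on mean-zero functions. The same holds for its adjoint, which is conditional expectation in the other direction.

**Construction.** Take a 2-to-1 game with a parameter $\eta_0$ to be fixed later. The arguments are the tuples $(t,v,x,b)\in[k]\times V\times\Sigma^{2R}\times\{\pm1\}$. Two arguments attack each other if they differ only in $b$.

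A random voter draws a random vertex $u$ and a uniform $c\in\Gamma^R$. Independently for each $t\in[k]$, she then

1. draws a uniform edge $e=(u,v)$ at $u$ and a uniform sign $b$;
2. independently for each $r\in[R]$, draws the two entries of $x$ indexed by $\psi_e^{-1}(r)$ from $\mathcal D_b$, conditioned on the color being $c_r$;
3. approves $(t,v,x,b)$.

**Completeness.** Let $\sigma$ satisfy a $1-\eta_0$ fraction of the edges. For each of the $2\kappa\le k$ colors $(j,s)$, take the viewpoint $\{(t,v,x,b):b=s\,(x_{\sigma(v)})_j\}$. If all $k$ edges of a voter are satisfied, then the viewpoint of color $c_{\sigma(u)}$ $1$-represents her. This has probability at least $1-k\eta_0$.

**Soundness.** Suppose that the game has value at most $\eta_0$, and fix viewpoints $\pi_1,\dots,\pi_K$. Each $\pi_\ell$ chooses a sign for every $(t,v,x)$. Let $f_{v,\ell}(x)\in[-1,1]$ be the average of these signs over $t$, and put
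$$h_{u,\ell}(c)=\mathbb E[\,b\,f_{v,\ell}(x)\mid u,c\,].$$
Given $u$ and $c$, the quantity $2\,\mathit{rep}_i(\pi_\ell)-1$ is an average of $k$ independent signs, and its mean is $h_{u,\ell}(c)$. Hoeffding's bound on an expected maximum gives
$$2\,\mathit{util}(\{\pi_1,\dots,\pi_K\})-1\le\mathbb E_{u,c}\max_\ell h_{u,\ell}(c)+\sqrt{2(\ln K)/k}.\tag{1}$$

Given only $e$ and $b$, the string $x$ is uniform. Hence $h_{u,\ell}$ has mean zero. Also, conditional expectation from $x$ to $c$ is then a tensor product of $R$ copies of the operator bounded above. Such a product respects the orthogonal decomposition over the $R$ blocks and shrinks the component $S$ by a factor $\rho^{|S|}$ (cf. [28]). Averaging over $e$ and $b$, convexity gives
$$\|h_{u,\ell}^S\|_2^2\le\rho^{2|S|}\;\mathbb E_{e=(u,v)}\sum_{T:\,\psi_e(T)=S}\|f_{v,\ell}^T\|_2^2.\tag{2}$$
In particular, the degree-$j$ part of $h_{u,\ell}$ has norm at most $\rho^j$, and $\|h_{u,\ell}-h_{u,\ell}^{\le D}\|_2\le\rho^D$. Choose $D$ with $K\rho^D\le\rho$, and take $\tau$ from Fact C for $\Gamma$, $D$ and error $\rho/K$. Neither depends on $\eta_0$ or $R$.

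Call $u$ *bad* if $\mathrm{Inf}_r(h_{u,\ell}^{\le D})>\tau$ for some $r$ and $\ell$. For these $r$ and $\ell$, (2) implies
$$\mathbb E_{e=(u,v)}\sum_{r'\in\psi_e^{-1}(r)}\mathrm{Inf}_{r'}(f_{v,\ell}^{\le2D})>\tau .$$
Label each bad $u$ with such an $r$. For each $v$, choose $\ell$ uniformly and then choose the label $r'$ with probability at least $\mathrm{Inf}_{r'}(f_{v,\ell}^{\le2D})/(2D)$. This is possible because these influences sum to at most $2D$. The expected fraction of satisfied edges is at least $\Pr[u\text{ is bad}]\cdot\tau/(2DK)$. For small enough $\eta_0$, it follows that $\Pr[u\text{ is bad}]\le\rho$.

Now let $u$ not be bad, and let $Q_\ell$ be the Gaussian version of $h_{u,\ell}^{\le D}$. By Fact B,
$$\|Q_\ell\|_p\le\sum_{j\ge1}(\rho\sqrt p)^j\le2\rho\sqrt p .$$
With $\vartheta=6\rho\sqrt p$, we get $\mathbb E(Q_\ell-\vartheta)_+\le\mathbb E|Q_\ell|^p/\vartheta^{p-1}\le\vartheta3^{-p}\le\vartheta/K$. Fact C now yields
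$$\mathbb E_c\max_\ell h_{u,\ell}\le\vartheta+\sum_\ell\mathbb E(h_{u,\ell}^{\le D}-\vartheta)_++K\rho^D\le2\vartheta+2\rho .$$
So the right side of (1) is at most $2\vartheta+3\rho+\sqrt{2(\ln K)/k}=O(\sqrt{(\ln K)/k})$. Taking $\eta_0$ and the rounding error small enough proves both properties. ∎

**Corollary 8.** Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every $\beta\in(0,\frac12]$ there is $c>0$ such that the following holds for all sufficiently large $k$. No randomized polynomial-time algorithm for binary AFs can return at most $2^{ck}$ viewpoints and guarantee either of the following:

1. $\mathit{util}(\Omega)\ge(\frac12+\beta)\,\mathrm{OPT}_k$;
2. every group of at least $n/k$ voters who are $1$-represented by a common viewpoint has a member who is $(\frac12+\beta)$-represented by $\Omega$.

In particular, computing $(k,\varepsilon)$-proportional outcomes efficiently requires exponentially many viewpoints for every fixed $\varepsilon<\frac12$.

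*Proof.* Apply Theorem 7 with $\eta=\beta/4$ and $K=\lfloor2^{ck}\rfloor$. For the second guarantee, use $k'=\lfloor\beta k/4\rfloor$ in place of $k$. In the satisfiable case, each of the at most $k'$ fully represented groups then has fewer than $n/k$ members who are not $(\frac12+\beta)$-represented.

So in the satisfiable case, either guarantee gives $\mathit{util}(\Omega)\ge(1-\frac\beta2)(\frac12+\beta)\ge\frac12+\frac\beta2$. In the unsatisfiable case this is impossible when $c$ is a small enough multiple of $\beta^3$. The algorithm would thus decide SAT. ∎

The bound of Theorem 7 has the right order for smaller $K$ as well.

**Proposition 9.** There is a constant $c>0$ such that, for all fixed $k,K\ge2$, a randomized polynomial-time algorithm for binary AFs returns at most $K$ viewpoints with
$$\mathbb E\,\mathit{util}(\Omega)\ge\Big(\tfrac12+c\min\big\{1,\sqrt{(\ln K)/k}\big\}\Big)\mathrm{OPT}_k .$$

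*Proof.* Consider unit vectors $u_i$ and vectors $y_a$ with $\|y_a\|^2=k$, where opposite arguments get opposite vectors. Require $X_{ia}:=\langle u_i,y_a\rangle\in[-1,1]$, and maximize the mean of $X_{ia}$ over a uniform voter $i$ and a uniform $a\in A(i)$. This semidefinite program has value at least $2\,\mathrm{OPT}_k-1$. To see this, let $y_a\in\{\pm1\}^k$ record which optimal viewpoints contain $a$, and let $u_i$ be the basis vector of the best one for $i$. The constants below leave room for numerical error.

If the value is below $15/16$, then $\mathrm{OPT}_k<31/32$. Two complementary viewpoints achieve $\mathit{util}(\Omega)\ge1/2$, and hence the ratio $16/31$.

Otherwise, $X_{ia}<1/2$ has probability at most $1/8$. Draw $\lfloor K/2\rfloor$ standard Gaussian vectors and add their negatives. For each such $g$, output $\{a:\langle g,y_a\rangle>0\}$. Assign voter $i$ to the vector that maximizes $\langle g,u_i\rangle$, and call the maximum $\Lambda\ge0$. The component of this vector orthogonal to $u_i$ is still standard Gaussian and is independent of $\Lambda$. So its viewpoint contains $a$ with probability $\frac12+\chi(X_{ia})$, where
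$$\chi(X)=\mathbb E\,\Phi\big(\Lambda X/\sqrt{k-X^2}\big)-\tfrac12$$
and $\Phi$ is the normal distribution function.

The function $\chi$ is odd and increasing. Concavity of $\Phi$ on $[0,\infty)$ gives $\chi(1)\le3\chi(\frac12)$. Therefore
$$\mathbb E\,\mathit{util}(\Omega)\ge\tfrac12+\tfrac78\chi(\tfrac12)-\tfrac18\chi(1)\ge\tfrac12+\tfrac12\chi(\tfrac12).$$
With constant probability, $\Lambda$ is at least a constant multiple of $\sqrt{\ln K}$. This gives the required bound on $\chi(\frac12)$. ∎

## 7 Bounded Treewidth

Algorithms for bounded pathwidth often extend to bounded treewidth. Ours does not. In a branching framework, a viewpoint can be forced to predict one bit of a string from the preceding bits, and this suffices to encode a unique game.

**Theorem 10.** Assume the Unique Games Conjecture. For all fixed $K\ge2$ and $\eta\in(0,\frac14)$, it is NP-hard to distinguish $\mathrm{OPT}_2\ge1-\eta$ from $\mathrm{OPT}_K\le\frac12+\eta$, even for AFs of treewidth at most two.

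*Proof.* Take a unique game with $R$ labels and a parameter $\eta_0$ to be fixed later.

**The gadget.** Consider the binary tree whose nodes are the sign strings of length at most $R$. We say that $a$ *requires* $b$ if $b$ attacks a fresh argument that in turn attacks $a$. The gadget has the following arguments.

- For each leaf $y$, the arguments $\mathit{sel}_y$ and $\mathit{none}_y$ attack each other.
- For each inner node $z$, the argument $\mathit{none}_z$ requires $\mathit{none}_c$ for both children $c$.
- For each inner node $z$, the argument $\mathit{both}_z$ is attacked by $\mathit{none}_c$ for both children $c$. If $z$ has a parent $z'$, then $\mathit{both}_z$ requires $\mathit{both}_{z'}$.
- For each leaf $y$ with parent $z$, there are $M$ *copies* of $y$. Each is attacked by $\mathit{none}_y$ and $\mathit{both}_z$.

There are no odd directed cycles, so every preferred extension attacks all arguments outside it [11]. A viewpoint thus *selects* an arbitrary set of leaves through the arguments $\mathit{sel}_y$. It contains any other argument exactly if it contains none of that argument's attackers.

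Hence $\mathit{none}_z$ says that no leaf below $z$ is selected. Likewise, $\mathit{both}_z$ says that at $z$ and at all its ancestors, both children have a selected leaf below them. So the copies of $y$ are accepted exactly if $y$ is selected and, at some proper prefix of $y$, only one child has a selected leaf below it.

To bound the treewidth, we repeatedly delete a vertex of degree at most two and join its neighbors. First delete the copies, the arguments $\mathit{sel}_y$ and the fresh arguments. Then process the nodes $z$ from the bottom up, writing $z'$ for the parent. If $z$ is inner, delete $\mathit{both}_z$, whose remaining neighbors are among $\mathit{none}_z$ and $\mathit{both}_{z'}$. Then delete $\mathit{none}_z$, whose remaining neighbors are among $\mathit{none}_{z'}$ and $\mathit{both}_{z'}$. This elimination order shows that the treewidth is at most two.

**Construction.** Take a disjoint gadget for each $v\in V$. Fix a rational $\rho\in(0,1)$ with $1-\rho^2\le\eta$. A random voter consists of a random vertex $u$ and a uniform $x\in\{\pm1\}^R$. She defines a distribution on pairs $(v,y)$ as follows. Draw a uniform edge $e=(u,v)$ at $u$, set $y_t=x_{\psi_e(t)}$, and flip each $y_t$ independently with probability $(1-\rho^2)/2$.

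For every pair $(v,y)$, she approves $\lceil M\Pr[(v,y)]\rceil$ copies of $y$ in gadget $v$. Her representation by a viewpoint then differs by at most $|V|2^R/M$ from the probability that the copies of her random leaf are accepted. We choose $M$ and the number of voters so that all rounding errors total at most $\eta/4$, and omit them below.

**Completeness.** Let $\sigma$ satisfy a $1-\eta_0$ fraction of the edges. For each sign $b$, take the viewpoint that selects, in gadget $v$, the leaves with $y_{\sigma(v)}=b$. All their copies are accepted. Assigning the voter $(u,x)$ to $b=x_{\sigma(u)}$ gives average representation at least $1-\eta_0-\eta/2$.

**Soundness.** Suppose that the game has value at most $\eta_0$, and fix viewpoints $\pi_1,\dots,\pi_K$. Given $v$, $\ell$ and $y$, let $\tau=\tau_{v,\ell}(y)$ be the first $t$ such that exactly one child of $(y_1,\dots,y_{t-1})$ has a leaf selected by $\pi_\ell$ below it. Let $s$ be the last sign of that child. If there is no such $t$, put $\tau=R$ and $s=1$.

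The event $\tau=t$, and the value of $s$ on this event, depend only on $y_1,\dots,y_{t-1}$. If the copies of $y$ are accepted, then $sy_\tau=1$.

Let $f_{u,\ell}(x)\in\{0,1\}$ indicate that $\pi_\ell$ is the best viewpoint of the voter $(u,x)$, with ties broken by index. Then
$$2\,\mathit{util}(\{\pi_1,\dots,\pi_K\})-1\le\sum_\ell\mathbb E[f_{u,\ell}(x)\,s\,y_\tau].\tag{3}$$

Put $p=1+\rho^{-2}>2$ and choose $\zeta>0$ with $\zeta^{(p-2)/(2p)}\le\eta/(2K)$. Let $J_{u,\ell}=\{r:\mathrm{Inf}_r(T_\rho f_{u,\ell})\ge\zeta\}$. The influences of $T_\rho f_{u,\ell}$ sum to at most $\max_jj\rho^{2j}\le1/(1-\rho^2)$. Hence $|J_{u,\ell}|\le J_0:=1/(\zeta(1-\rho^2))$, a bound that does not depend on $R$.

Fix $e=(u,v)$ and $\ell$, and identify the labels of $u$ and $v$ through $\psi_e$. Let $g=T_\rho f_{u,\ell}$ and $g_t=\sum_{S:\max S=t}g^S$. The string $y$ is uniform, and $\mathbb E[f_{u,\ell}(x)\mid y]=T_\rho g(y)$. The function $s\,y_t\,\mathbf 1[\tau=t]$ has components only on sets with maximum $t$. Consequently,
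$$\mathbb E[f_{u,\ell}(x)\,s\,y_\tau]=\sum_t\mathbb E\big[T_\rho g_t(y)\,s\,y_t\,\mathbf 1[\tau=t]\big]\le\Pr[\tau\in J_{u,\ell}]+\mathbb E\max_{t\notin J_{u,\ell}}|T_\rho g_t| .$$
Here we used $|T_\rho g_t|\le1$, which holds because $T_\rho g_t$ is a martingale difference of the $[0,1]$-valued function $T_\rho g$.

We have $\sum_t\|g_t\|_2^2\le1$ and $\|g_t\|_2^2\le\mathrm{Inf}_t(g)$. So Fact B gives
$$\mathbb E\max_{t\notin J_{u,\ell}}|T_\rho g_t|^p\le\sum_{t\notin J_{u,\ell}}\|g_t\|_2^p\le\zeta^{(p-2)/2}.$$
The expected maximum is therefore at most $\eta/(2K)$.

Finally, fix only $\ell$. Label each $v$ by $\tau_{v,\ell}(y)$ for a uniform $y$. Label each $u$ by a uniform element of $J_{u,\ell}$, or arbitrarily if this set is empty. Since the game has value at most $\eta_0$,
$$\Pr_{e,y}\big[\psi_e(\tau_{v,\ell}(y))\in J_{u,\ell}\big]\le J_0\eta_0 .$$
The right side of (3) is thus at most $\eta/2+KJ_0\eta_0$. Choosing $\eta_0\le\min\{\eta/4,\ \eta/(2KJ_0)\}$ and restoring the rounding errors proves both bounds. ∎

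The ratio $\frac12$ is tight. The best single viewpoint achieves at least $\mathrm{OPT}_2/2$, and it can be found by dynamic programming on a tree decomposition (cf. [13]).

Moreover, every $(k,\varepsilon)$-proportional outcome satisfies $\mathit{util}(\Omega)\ge\mathrm{OPT}_2-\varepsilon-2/k$. Under the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, Theorem 5 therefore fails at treewidth two whenever $\varepsilon+2/k<\frac12$, whatever function of $k$ replaces $2^{ck}$.

## 8 Conclusion

**Summary.** For AFs of bounded pathwidth and a fixed additive loss, a discussion can be summarized efficiently with a number of viewpoints that does not grow with the discussion. Matching the best $k$ viewpoints on average takes $2^{O(k)}$ of them, as does protecting groups of size $n/k$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, this is optimal for every loss below $\frac12$. If the Unique Games Conjecture also holds, no bound in terms of $k$ is possible at treewidth two.

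**Limitations.** Our results concern worst-case growth rates. The constant in the exponent of Theorem 5 is doubly exponential in the pathwidth, so the general algorithm is not practical as it stands. We have also treated only regular representation. The core-representation of [4] can divide by a number much smaller than $|A(i)|$, and our additive guarantees do not carry over to it.

**Future Work.** Forests of unbounded depth are covered by neither Theorem 5 nor Theorem 10. It would also be useful to find the best dependence on the pathwidth, and to decide how much of the logarithmic factor in Corollary 6 the Egalitarian rule needs.
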